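# The Price of Seeing Only the Incurred Loss in Sequential Compound Decisions with Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker with finitely many decisions faces an arbitrary fixed sequence of problems. He knows a family containing the sample distributions, whose likelihood ratios with respect to one of its finite mixtures are bounded. The losses are bounded and otherwise unknown. Let $\alpha<\infty$ be the best exponent such that about $\varepsilon^{-\alpha}$ steps suffice to come within $\varepsilon$ of the Bayes envelope when all losses are reported. We prove that the exponent is $\alpha+1$ for rules that learn only at randomly scheduled test steps. For the best rule that sees only its own loss, the exponent $\beta$ satisfies
$$\alpha\le\beta\le\alpha+\max\{1/2,\,1-2/\alpha\}.$$
Every such pair with $\alpha\ge2$ occurs, already with two decisions.

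## CONTENTS

I. Introduction
II. The Generic Decision Problem
III. The Sequential Compound Decision Problem
IV. The Decision Rule
V. Families Attaining the Bounds
VI. Final Remarks

## I. INTRODUCTION

In a sequential compound decision problem, a hidden parameter $\theta_n$ determines both the distribution of a sample $X_n$ and the losses of the available decisions. The parameters form an arbitrary sequence. The decision-maker sees $X_n$ and decides. His regret is his average loss less the Bayes risk of the empirical distribution of the parameters [2], [3], [4].

Shubert [1] considered the case in which the loss function is unknown and only the incurred loss is reported. His rule tosses a coin before each step. At a *test step* it decides at random and records the result. At an *active step* it uses the records and discards the new observation. He closed by asking whether the discarded information could speed up convergence, and how the rate depends on the family of distributions.

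These questions lead us to compare three kinds of rules:

- **(F)** rules that are told the losses of all decisions after each step;
- **(I)** rules that are told only the incurred loss;
- **(T)** rules of kind (I) that learn only at test steps.

In the familiar models, (F) and (I) have the same rate. This is so for competition with a finite set of policies [5], and for Hölder classes without a margin condition [6]. For finitely many experts, the cost of observing only at randomly chosen steps is also known [7]. Adversaries constrained to a family of distributions are studied with full feedback in [8]. For general models with partial feedback, Foster, Rakhlin, Sekhari and Sridharan [9] give upper and lower bounds that are separated by the logarithm of the number of policies. For a nonparametric family that logarithm is a power of the horizon, so their bounds do not determine the rate. We know of no earlier determination of how far apart (F) and (I) can be in the compound problem.

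We make the following assumptions.

1. The number of decisions is fixed and finite. The losses lie in $[0,1]$, and nothing else is known about them.
2. The decision-maker knows a family $\mathcal P$ containing all the sample distributions. Its members have uniformly bounded densities with respect to some finite mixture of members. No smoothness or dimension condition is imposed.
3. The sequence of parameters is arbitrary but does not react to the play.

The second assumption gives the decision-maker more than he has in [1]. It lets us ask for the best rate family by family.

Call $\beta$ the *index* of a kind of rule if it is the infimum of the exponents for which regret $O(N^{-1/\beta})$ is attainable. Put
$$\psi(\alpha)=\alpha+\max\{1/2,\ 1-2/\alpha\}.$$
Under the assumptions above, we prove that whenever $\alpha_F$ is finite,
$$\alpha_T=\alpha_F+1,\qquad \alpha_F\le\alpha_I\le\psi(\alpha_F).$$
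We also prove that every pair $(\alpha_F,\alpha_I)$ in this region with $\alpha_F\ge2$ belongs to some family.

Thus the discarded information improves the exponent for *every* such family with a polynomial rate. Yet it need not restore the rate of full feedback, even with two decisions. For example, if full feedback gives the rate $N^{-1/2}$, then test steps give $N^{-1/3}$, and the worst rate under (I) is exactly $N^{-2/5}$, all up to factors $N^{o(1)}$. The worst case changes character at $\alpha_F=4$.

The rule behind the upper bound runs as follows. It ordinarily draws its decision from the posterior distribution of the best policy. It decides at random on a small set of sample values, where the loss is most informative about that policy. Outside this set the losses have small posterior variance at every point. Lemma 3, the main step, shows that they can then be described with little information.

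Several tools are borrowed. The combination of the minimax theorem with an information bound for posterior sampling comes from [10], [11]. Compressed targets appear in [12], and chaining of mutual information in [13]. Lemma 1 is in the spirit of Yang's comparison of classification with estimation [14]. Lemma 2 is a change of density in the manner of Maurey [15]. Lemma 3 adapts the median device of the count sketch [16].

## II. THE GENERIC DECISION PROBLEM

Let $(\Xi,\mathfrak X,\mu)$ be a probability space. Integrals, norms and the product $\langle\cdot,\cdot\rangle$ refer to $\mu$. Let $\mathcal P$ be a family of probability densities such that, for some finite $A$,
$$f\le A\ \text{ for all } f\in\mathcal P,\qquad 1\in\operatorname{conv}\mathcal P. \tag{2.1}$$
Let $\mathcal C$ be the convex hull of $\mathcal P\cup\{0\}$.

The decision space is $D=\{1,\dots,K\}$, with $K\ge2$. A parameter $\theta$ consists of a density $f_\theta\in\mathcal P$ for the sample and a distribution for a loss vector $L\in[0,1]^K$. Given $\theta$, the sample and the loss vector are independent. All such parameters are allowed. Write $\ell(\theta,d)=\mathbf E L(d)$.

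For a finitely supported prior $\tau$, put
$$a_d(\tau)=\int\ell(\theta,d)f_\theta\,d\tau(\theta)\in\mathcal C,\qquad \rho(\tau)=\int\min_d a_d(\tau)\,d\mu .$$
A *policy* $p$ takes decision $d$ at $x$ with probability $p_d(x)$. Its risk is $\sum_d\langle p_d,a_d(\tau)\rangle$. The least risk is the Bayes risk $\rho(\tau)$, which is concave in $\tau$. For any functions $\hat a_d$, the policy that minimizes $\hat a_d(x)$ has risk at most
$$\rho(\tau)+\sum_d\|\hat a_d-a_d(\tau)\|_1. \tag{2.2}$$

Let $r_n$ be the minimax expected excess risk of a policy chosen from $n$ independent pairs $(X,L)$ drawn under an unknown $\tau$. The *index* of a sequence $(b_n)$ is
$$\inf\{\beta>0: b_n=O(n^{-1/\beta})\}.$$
Let $\alpha_0$ be the index of $(r_n)$. We have $\alpha_0\ge2$, because the problem includes deciding whether a Bernoulli mean exceeds $1/2$.

## III. THE SEQUENTIAL COMPOUND DECISION PROBLEM

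Given $\theta_1,\dots,\theta_N$, the pairs $(X_n,L_n)$ are independent. Let $\tau_N$ be the empirical distribution of the parameters. The regret of a rule is
$$\mathbf E\Big\{N^{-1}\sum_{n=1}^N L_n(d_n)\Big\}-\rho(\tau_N).$$
Rules may be randomized and may depend on $\mathcal P$ and $N$.

In a rule of kind (T), the test steps are selected by independent coins whose probabilities are fixed in advance. At a test step the decision is uniform on $D$. At an active step it may depend on the current sample and the records of earlier test steps.

Let $R_N^F,R_N^I,R_N^T$ be the minimax regrets of the three kinds, and let $\alpha_F,\alpha_I,\alpha_T$ be their indices.

For the rest of this section, fix $\alpha\ge2$ such that
$$r_n=O(n^{-1/\alpha}). \tag{3.1}$$
Put $\sigma=\min\{1/2,2/\alpha\}$, so that $\psi=\psi(\alpha)=\alpha+1-\sigma$. Let $\varepsilon>0$ be small. Constants $C$ may depend on $\mathcal P,A,K,\alpha$, and $x\lesssim y$ means $x\le C(\log(1/\varepsilon))^Cy$.

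The random elements of $\mathcal C$ to which the lemmas apply take finitely many values. For $a\in\mathcal C$, let $\Pi_m(a)$ be a Poisson process of intensity $m(1+a)\,d\mu$. Mutual information is denoted by $I$.

**Lemma 1.** *For $0<\eta\le1/2$, put $m(\eta)=C\eta^{-\alpha}\log^3(1/\eta)$ with $C$ large enough. For every random $a\in\mathcal C$,*
$$I(a;\Pi_m(a))\le m\,\mathbf E\|a-\mathbf Ea\|_2^2, \tag{3.2}$$
$$\mathbf E\big\|a-\mathbf E\{a\mid\Pi_{m(\eta)}(a)\}\big\|_1\le\eta. \tag{3.3}$$
*Every subset of $\mathcal C$ has an $8\eta$-net in $L^1$ whose size has logarithm at most $Cm(\eta)$.*

**Proof.** The Kullback–Leibler divergence between Poisson processes of intensities $\lambda,\lambda'$ is at most $\int(\lambda-\lambda')^2/\lambda'$. Comparison with $\Pi_m(\mathbf Ea)$ gives (3.2).

Let $\bar a=\mathbf Ea$. Observe $\Pi_n(a)$ and simulate an independent $\Pi_n(\bar a)$. Give the points of the first process loss zero for decision 1, and those of the second loss zero for decision 2. All other losses are one.

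Given $a$ and their number, the points in random order are independent draws under a prior with
$$a_1=(1+\bar a)/\kappa,\qquad a_2=(1+a)/\kappa,\qquad \kappa=\int(2+a+\bar a)\in[2,4].$$
This prior is allowed by (2.1). There are at least $n$ points except with probability $e^{-n/4}$.

Apply a nearly minimax procedure to $n$ of them, and replace any decision $d>2$ by decision 1. If $u=p_1-p_2$ for the resulting policy, its excess risk is
$$(\|a-\bar a\|_1-\langle u,a-\bar a\rangle)/(2\kappa).$$
Since $|u|\le1$, (3.1) implies, for $n=\lceil C\eta^{-\alpha}\rceil$,
$$\mathbf E\|\mathbf E\{a\mid\Pi_n(a)\}-\bar a\|_1\ge\mathbf E\|a-\bar a\|_1-\eta/2. \tag{3.4}$$

Repeat the observation independently. Let $b_i$ be the posterior mean after $i$ repetitions, and put $D_i=\mathbf E\|a-b_i\|_1$. Applied to each posterior, (3.4) gives
$$\mathbf E\|b_{i+1}-b_i\|_1\ge D_i-\eta/2.$$

Burkholder's inequality [17] states that, for $1<p\le2$, the $L^p$ norm of the square function of a martingale is at most $(p-1)^{-1}$ times that of its last term. Use it on the product of the underlying probability space with $\Xi$, taking $p=1+1/\log(eA/\eta)$. If $D_i\ge\eta$, the $L^p$ norm of $a-b_i$ is at most $eD_i$, because $|a-b_i|\le A$. Hence
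$$\sum_{j=i}^{i+k-1}(D_j-\eta/2)\le C\sqrt k\,\log(1/\eta)\,D_i .$$
Within $k=C\log^2(1/\eta)$ further repetitions, some $D_j$ is therefore at most $3D_i/4$. Within $C\log^3(1/\eta)$ repetitions in all, some $D_j$ is at most $\eta$.

A posterior mean has at most twice the $L^1$ risk of any estimator using the same data. Thus all later $D_j$ are at most $2\eta$. The superposition of the processes is sufficient, and replacing $\eta$ by $\eta/2$ proves (3.3).

Finally, let $a$ be uniform on $M$ points that are $8\eta$ apart. By (3.3), it can be identified with probability at least $3/4$. Fano's inequality and (3.2) give $\frac34\log M\le\log2+A^2m(\eta)$. ∎

The next lemma provides one weight function that controls the estimation errors under all priors.

**Lemma 2.** *There is a function $w\ge1$ with $\int w\lesssim1$ having the following property. Let $k\le\varepsilon^{-3}$ be a power of two, let $a\in\mathcal C$ be random, and put*
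$$e=a-\mathbf E\{a\mid\Pi_{m(\varepsilon)/k}(a)\}.$$
*Then every random function $v$ with $|v|\le2$ satisfies*
$$\mathbf E\int|ve|\le C\varepsilon+C\varepsilon\Big(k\,\mathbf E\int wv^2\Big)^{1/2}. \tag{3.5}$$
*The same holds if the posterior mean also uses earlier observations.*

**Proof.** Fix $k$. Take independent random elements $a_1,\dots,a_k$ with arbitrary priors, and let $e_1,\dots,e_k$ be their errors. The superposition of their Poisson processes is $\Pi_{m(\varepsilon)}(k^{-1}\sum a_i)$. Lemma 1 gives $\mathbf E\|\sum e_i\|_1\le2k\varepsilon$. The errors are independent and centered, so the Marcinkiewicz–Zygmund inequality gives
$$\mathbf E\int\Big(\sum_{i\le k}e_i^2\Big)^{1/2}\le Ck\varepsilon. \tag{3.6}$$

For a function $g\ge0$, define
$$G(g)=\sup\ \mathbf E\int\big(\sqrt{g^2+e^2}-g\big),$$
where the supremum is over priors. Choose the priors successively. Having chosen $i$ of them, put $g^{(i)}=\mathbf E(\sum_{j\le i}e_j^2)^{1/2}$, and let the next attain at least half of $G(g^{(i)})$.

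The function $g\mapsto\sqrt{g^2+e^2}-g$ is convex. Independence and Jensen's inequality yield
$$\int(g^{(i+1)}-g^{(i)})\ge G(g^{(i)})/2 .$$
By (3.6), one of these functions, which we call $g_k$, satisfies $\int g_k\le Ck\varepsilon$ and $G(g_k)\le C\varepsilon$. Consequently, under every prior,
$$\mathbf E\int\min\{|e|,\ e^2/g_k\}\le C\varepsilon .$$
This also holds conditionally on earlier observations.

Set $w=1+\sum_k g_k/(k\varepsilon)$, summing over the powers of two up to $\varepsilon^{-3}$. To get (3.5), use $|v|\le2$ where $|e|>g_k$, and the Cauchy–Schwarz inequality elsewhere. ∎

Now let $Y$ be a finite-valued random variable and let $a=a(Y)\in\mathcal C$. A *description* is a random variable generated from $Y$ with independent randomness. A description $S'$ *refines* $S$ if $S$ is a function of $S'$. The *cost* of the refinement is $I(Y;S'\mid S)$.

Costs add under successive refinement. They are subadditive when refinements are drawn independently given $(Y,S)$ and then combined. Write
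$$V(S)=\mathbf E\|a-\mathbf E\{a\mid S\}\|_2^2,$$
and let $\operatorname{Var}a$ denote the function $x\mapsto\operatorname{Var}a(x)$.

**Lemma 3.** *Let $\iota\ge\varepsilon^2$ and $h>0$. Suppose that $\int_E\operatorname{Var}a\le\iota$ for a set $E$, and that $\operatorname{Var}a\le h$ outside $E$. For every $V\ge8\iota$, any description has a refinement $S'$ with $V(S')\le V$ and cost*
$$\lesssim V^{1-\alpha}h^{\alpha\sigma}.$$

**Proof.** Let $V_1=V(S)>V$. It suffices to halve $V_1$ at cost $\lesssim V_1^{1-\alpha}h^{\alpha\sigma}$, since only $O(\log(1/\varepsilon))$ halvings are needed. Put $e=a-\mathbf E\{a\mid S\}$.

Let $t$ range over the numbers $t_0,2t_0,4t_0,\dots$ not exceeding $A$, where $t_0=\sqrt{V_1}/4$. For each $t$, set
$$k=\max\{1,\lfloor t^2/(48h)\rfloor\},\qquad \eta=\frac{V_1}{C_1t\log(1/\varepsilon)},$$
with $C_1$ large. We will estimate $e$ to within $t$ at most points.

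Let $(Y_1,S_1)=(Y,S)$, and draw $k-1$ independent copies $(Y_i,S_i)$. Denote their errors by $e_i$, so that $e_1=e$. Put
$$b=k^{-1}\sum_i a(Y_i),\qquad \Pi=\Pi_{m(\eta)}(b),\qquad \hat b=\mathbf E\{b\mid\Pi\}.$$
Adjoin $(S_2,\dots,S_k,\Pi)$ to $S$.

Given all the $S_i$, the $Y_i$ are independent. By symmetry and (3.2), the cost is at most
$$\frac1k I(Y_1,\dots,Y_k;\Pi\mid S_1,\dots,S_k)\le\frac{m(\eta)V_1}{k^2}. \tag{3.7}$$
The new description determines
$$T=k\hat b-\sum_i\mathbf E\{a(Y_i)\mid S_i\}=e+\sum_{i\ge2}e_i+k(\hat b-b).$$

Fix $x\notin E$. By Chebyshev's inequality, $|\sum_{i\ge2}e_i(x)|>t/2$ has probability at most $1/12$, also conditionally on $(Y,S)$. Let $F_x$ be the event $k|\hat b(x)-b(x)|>t/2$, and let $\pi(x)$ be its probability. Lemma 1 gives
$$\int\pi\le2k\eta/t .$$

The variables $P(F_x\mid Y_i,S_i)-\pi(x)$ are projections of the indicator of $F_x$ onto mutually orthogonal subspaces. By symmetry, each has variance at most $\pi(x)/k$. Hence, if $\pi(x)\le1/8$,
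$$P\big\{P(F_x\mid Y,S)>1/4\big\}\le64\pi(x)/k .$$
Outside this last event, $|T(x)-e(x)|>t$ has conditional probability at most $1/3$.

Repeat the construction $R=\lceil C_1\log(1/\varepsilon)\rceil$ times, independently given $(Y,S)$. Where $\pi(x)\le1/8$, let $\hat e_t(x)$ be a median of the values of $T(x)$. Elsewhere put $\hat e_t(x)=0$; at these points
$$P\{|e(x)|>t\}\le\min\{1,h/t^2\}\le1/k\le8\pi(x)/k .$$
Hoeffding's inequality for the medians now gives
$$\int_{\Xi\setminus E}P\{|e-\hat e_t|>t\}\le128\eta/t+\exp(-R/18). \tag{3.8}$$

Let $S'$ contain these descriptions for all $t$. Let $e'$ be a conditionally independent copy of $e$ given $S'$. Then $V(S')=\frac12\mathbf E\|e-e'\|_2^2$, and
$$P\{|e-e'|>2t\}\le2P\{|e-\hat e_t|>t\}.$$
The set $E$ contributes at most $\iota$ to $V(S')$. Therefore
$$V(S')\le\iota+2t_0^2+16\sum_t t^2\big(128\eta/t+\exp(-R/18)\big)\le V_1/2$$
when $C_1$ is large.

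By (3.7), the cost for one value of $t$ is
$$\lesssim V_1^{1-\alpha}t^\alpha\min\{1,h/t^2\}^2\le V_1^{1-\alpha}t^{\alpha-2\alpha\sigma}h^{\alpha\sigma}\lesssim V_1^{1-\alpha}h^{\alpha\sigma}.$$
The two inequalities use $\alpha\sigma\le2$ and $\sigma\le1/2$, respectively. Summing over $t$ proves the lemma. ∎

We next bound the correlation between $a$ and a function that no cheap description can predict.

**Lemma 4.** *Let $S$ be a function of $Y$. Let $v=v(Y)$ be a random function with $|v|\le1$ and $\mathbf E\{v\mid S\}=0$. Let $W\ge w$ be a nonrandom function with $\mathbf E\int Wv^2\lesssim1$, and let $\Lambda\ge1$. If $\Lambda>1$, assume that every refinement $S'$ of $S$ satisfies*
$$\mathbf E\int W\,(\mathbf E\{v\mid S'\})^2\le I(Y;S'\mid S)/\Lambda+\varepsilon^3. \tag{3.9}$$
*Then*
$$|\mathbf E\langle v,a\rangle|\lesssim\varepsilon+\varepsilon^{1-\alpha}\Lambda^{-1}\int\operatorname{Var}a. \tag{3.10}$$
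*Suppose in addition that a number $\iota$ and a set $E$ satisfy*
$$\int\frac{\operatorname{Var}a}{W}\le\iota,\qquad\int_E\operatorname{Var}a\le\iota,\qquad\operatorname{Var}a\le\iota/\varepsilon\ \text{ outside }E. \tag{3.11}$$
*Then*
$$|\mathbf E\langle v,a\rangle|\lesssim\varepsilon+\varepsilon^{1-\psi}\iota/\Lambda. \tag{3.12}$$

**Proof.** The Cauchy–Schwarz inequality gives
$$|\mathbf E\langle v,a\rangle|\lesssim\Big(\int\frac{\operatorname{Var}a}{W}\Big)^{1/2}\le\varepsilon+\varepsilon^{-1}\int\frac{\operatorname{Var}a}{W}.$$
This settles (3.10) for $\Lambda=1$, and (3.12) for $\Lambda\le\varepsilon^{2-\psi}$. We turn to the other cases.

Let $k_0\le\varepsilon^{-3}$ be a power of two. Suppose that, for some $B$ and each power of two $k\le k_0$, we have a refinement $S_k$ of cost $\lesssim B/k$ whose last component is $\Pi_{m(\varepsilon)/k}(a)$. Draw these refinements independently given $Y$, and put
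$$e_k=a-\mathbf E\{a\mid S_k\},\qquad v_k=\mathbf E\{v\mid S_k,S_{2k},\dots,S_{k_0}\}.$$
By (3.9), $\mathbf E\int Wv_k^2\lesssim B/(k\Lambda)+\varepsilon^3$. Orthogonality of martingale increments gives
$$\mathbf E\langle v,a\rangle=\mathbf E\langle v-v_1,e_1\rangle+\sum_{k<k_0}\mathbf E\langle v_k-v_{2k},e_{2k}\rangle+\mathbf E\langle v_{k_0},a-\mathbf Ea\rangle .$$
Apply Cauchy–Schwarz to the last term and Lemma 2 to the others. We obtain
$$|\mathbf E\langle v,a\rangle|\lesssim\varepsilon+\sqrt{B/\Lambda}\,\Big[\varepsilon+\Big(\frac1{k_0}\int\frac{\operatorname{Var}a}{W}\Big)^{1/2}\Big]. \tag{3.13}$$

For (3.10), take $S_k=(S,\Pi_{m(\varepsilon)/k}(a))$ and $k_0$ of order $\varepsilon^{-2}$. By (3.2), we may take $B=\varepsilon^{-\alpha}\int\operatorname{Var}a$. The bracket in (3.13) is $O(\varepsilon)$, and $\sqrt x\le1+x$ finishes this case.

For (3.12), replace $\iota$ by $\max\{\varepsilon^2,\min\{\iota,A^2\}\}$. This preserves (3.11) and raises the right side of (3.12) by at most $\varepsilon$. Put $z=\iota/\varepsilon^2$, and let $k_0$ be the largest power of two not exceeding $z$.

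To form $S_k$, first apply Lemma 3 with
$$h=\varepsilon z,\qquad V=8\iota+\varepsilon k^{1/\alpha}h^\sigma,$$
and then adjoin the Poisson process. By Lemma 3 and (3.2), the cost is
$$\lesssim V^{1-\alpha}h^{\alpha\sigma}+\varepsilon^{-\alpha}V/k\lesssim\varepsilon^{2-\psi}z^\sigma k^{-(1-1/\alpha)}+\varepsilon^{-\alpha}\iota/k .$$
Since $1-1/\alpha\ge\sigma$ and $k\le z$, this is $\lesssim\varepsilon^{-\psi}\iota/k$. Thus we may take $B=\varepsilon^{-\psi}\iota$. The bracket in (3.13) is again $O(\varepsilon)$, which proves (3.12). ∎

## IV. THE DECISION RULE

Assume (3.1), and let $\varepsilon$ be a fixed negative power of $N$, to be chosen below.

We first reduce to finitely many parameter sequences. By Lemma 1, $\mathcal P$ has a finite $N^{-2}$-net. Replacing each density by a nearby member of the net changes the regret of any rule by $O(1/N)$. The rule can replace each reported loss by a Bernoulli variable with that mean. A random vector in $\{0,1\}^K$ is a random choice among deterministic ones, so by concavity of $\rho$ it suffices to treat deterministic vectors.

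Each of the three classes of rules is closed under mixing, provided the test probabilities in (T) are held fixed. By the minimax theorem, it is enough to give a rule with small expected regret for each prior on the finitely many remaining sequences. Fix such a prior.

Approximate each $a_d(\tau_N)$ from an $\varepsilon$-net of $\mathcal C$. By (2.2), this gives a nonrandomized policy $u=(u_d)$, depending on the sequence, with risk at most $\rho(\tau_N)+K\varepsilon$. By Lemma 1, the logarithm of the number of possible values of $u$ is at most $2^J$, for an integer $J=O(\log(1/\varepsilon))$.

A subscript $n$ on $\mathbf E$, $\operatorname{Var}$ or $I$ denotes conditioning on the data recorded before step $n$. Put
$$a_{n,d}=\ell(\theta_n,d)f_{\theta_n},\qquad\bar u_d=\mathbf E_nu_d .$$
At each step the following objects are formed for every $d$.

*The weight.* Keep a function $q_d$, initially equal to $\bar u_d+\varepsilon$. Reset $q_d(x)$ to $\bar u_d(x)+\varepsilon$ whenever their ratio leaves $[1/2,2]$. Put $W_d=w+1/q_d$. Since $\operatorname{Var}_nu_d\le\bar u_d\le2q_d$,
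$$\int W_d\operatorname{Var}_nu_d\lesssim1. \tag{4.1}$$

*The chain.* A chain is a sequence $Y_1,\dots,Y_J$ generated from $u$ with independent randomness, such that $Y_j$ is a function of $Y_{j+1}$ and $u$ is a function of $Y_J$. Define
$$\Phi_{n,d}=\inf\sum_{j=1}^J\Big[\mathbf E_n\int W_d\big(u_d-\mathbf E_n\{u_d\mid Y_j\}\big)^2+2^{-j}I_n(u;Y_j)\Big], \tag{4.2}$$
the infimum being over chains.

By quantization and continuity, the infimum is unchanged if we allow only finite ranges and rational transition probabilities. There are countably many such chains. Select the first that is within $\varepsilon^3/N$ of the infimum; this choice is measurable. The rule uses only the distribution of the chain.

*The informative sets.* Put $a^{j,d}=\mathbf E_n\{a_{n,d}\mid Y_j\}\in\mathcal C$. Choose a threshold $h_{j,d}$ and a function $\chi_{j,d}:\Xi\to[0,1]$ of integral $\varepsilon$. It equals one where $\operatorname{Var}_na^{j,d}>h_{j,d}$, zero where this variance is smaller than $h_{j,d}$, and a constant in the case of equality. Set
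$$\gamma(x)=\max\Big\{\varepsilon,\ \max_{j,d}\chi_{j,d}(x)\Big\}.$$

The rule is as follows.

> **(∗)** On seeing $X_n=x$, decide uniformly at random with probability $\gamma(x)$. Otherwise take decision $d$ with probability $\bar u_d(x)$. In both cases record $Z_n=(X_n,d_n,L_n(d_n))$.

**Theorem 1.** *Let $\mathcal P$ satisfy (2.1). If (3.1) holds for some $\alpha\ge2$, then for $N\ge2$,*
$$R_N^I\le CN^{-1/\psi(\alpha)}(\log N)^C,$$
$$R_N^F\le CN^{-1/\alpha}(\log N)^C,\qquad R_N^T\le CN^{-1/(\alpha+1)}(\log N)^C .$$
*If $\alpha_0<\infty$, then*
$$\alpha_F=\alpha_0,\qquad\alpha_T=\alpha_0+1,\qquad\alpha_0\le\alpha_I\le\psi(\alpha_0)<\alpha_T .$$
*If $\alpha_0=\infty$, all three indices are infinite.*

**Proof.** We first bound the total information gathered. Fix $d$.

After $Z_n$ is observed, the same transition probabilities still define a chain. Since $Y_j$ and $Z_n$ are independent given $u$,
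$$I_n(u;Y_j\mid Z_n)=I_n(u;Y_j)-I_n(Y_j;Z_n).$$
With the old weight, the expected squared errors in (4.2) do not increase. Where $q_d$ is reset, the new term $1/q_d$ contributes at most one to each of the $J$ integrands. Therefore
$$\mathbf E_n\Phi_{n+1,d}\le\Phi_{n,d}+\frac{\varepsilon^3}{N}-\sum_j2^{-j}I_n(Y_j;Z_n)+J\,\mathbf E_n\mu\{x:q_d(x)\text{ is reset}\}.$$

For fixed $x$, the process $\bar u_d(x)+\varepsilon$ is a martingale in $[\varepsilon,2]$. Consider its ratios $s$ between consecutive resets, including the last incomplete interval. The sum of the terms $s-1$ has mean zero, and the sum of the terms $-\log s$ is at most $\log(2/\varepsilon)$. Also, $s-1-\log s$ is nonnegative, and exceeds $1/6$ at a reset. The expected number of resets at $x$ is thus at most $6\log(2/\varepsilon)$.

Taking $Y_J=u$ and the other variables constant shows, by (4.1), that $\Phi_{1,d}\lesssim1$. It follows that
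$$\mathbf E\sum_{n=1}^N\sum_{j=1}^J2^{-j}I_n(Y_j;Z_n)\lesssim1. \tag{4.3}$$

Next we bound the regret of one step. Let $Y_0$ be constant, and put
$$v_j=\mathbf E_n\{u_d\mid Y_j\}-\mathbf E_n\{u_d\mid Y_{j-1}\}.$$
Then
$$\mathbf E_n\langle u_d-\bar u_d,a_{n,d}\rangle=\sum_{j=1}^J\mathbf E_n\langle v_j,a^{j,d}\rangle. \tag{4.4}$$

We apply Lemma 4 with $Y=Y_j$, $S=Y_{j-1}$, $v=v_j$, $W=W_d$ and $\Lambda=2^{j-1}$. Its moment condition follows from (4.1).

To check (3.9) for $j\ge2$, let $S'$ be a refinement of $Y_{j-1}$ generated from $Y_j$. Adjoin it to $Y_{j-1},\dots,Y_J$. This gives another chain, and only term $j-1$ of (4.2) changes. Its squared error falls by $\mathbf E_n\int W_d(\mathbf E_n\{v_j\mid S'\})^2$. Its information term rises by at most $I_n(Y_j;S'\mid Y_{j-1})/\Lambda$. Near-minimality of the selected chain gives (3.9).

Let $p_d(x)$ be the probability of decision $d$ under (∗). Given $Y_j$, the outcome $Z_n=(x,d,1)$ has density $p_d(x)a^{j,d}(x)$. The Kullback–Leibler divergence dominates the integrated squared difference of square roots, and $a^{j,d}\le A$. Hence
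$$I_n(Y_j;Z_n)\ge\frac1{4A}\int p_d\operatorname{Var}_na^{j,d}. \tag{4.5}$$

By (∗), $Kp_d\ge\max\{\bar u_d,\varepsilon,\chi_{j,d}\}$. In particular, $p_d\ge1/(4KW_d)$. Moreover,
$$\int\chi_{j,d}\operatorname{Var}_na^{j,d}\ge\varepsilon h_{j,d}.$$
Thus (3.11) holds with $\iota=CI_n(Y_j;Z_n)$ and $E=\{\operatorname{Var}_na^{j,d}>h_{j,d}\}$. By (3.12), the absolute value of (4.4) is
$$\lesssim\varepsilon+\varepsilon^{1-\psi}\sum_j2^{-j}I_n(Y_j;Z_n).$$

The uniform decisions add at most $A\int\gamma\lesssim\varepsilon$ to the expected loss of a step. Sum over $n$ and $d$, and use (4.3). The regret is
$$\lesssim\varepsilon+\varepsilon^{1-\psi}/N .$$
The choice $\varepsilon=N^{-1/\psi}$ proves the bound on $R_N^I$.

For (F), always use the policy $\bar u$ and record $Z_n=(X_n,L_n)$. Inequality (4.5) then holds with $p_d$ replaced by one. Using (3.10) in place of (3.12) gives regret $\lesssim\varepsilon+\varepsilon^{1-\alpha}/N$. Take $\varepsilon=N^{-1/\alpha}$.

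For (T), test with probability $\varepsilon$, use $\bar u$ at the other steps, and record only the tests. Now (4.5) holds with $p_d$ replaced by $\varepsilon/K$. By (3.10), the regret is $\lesssim\varepsilon+\varepsilon^{-\alpha}/N$. Take $\varepsilon=N^{-1/(\alpha+1)}$.

Letting $\alpha$ decrease to $\alpha_0$ gives the upper bounds on the indices.

For the lower bounds, draw the parameters independently from $\tau$, as is usual (see, e.g., [18]). Concavity gives $\mathbf E\rho(\tau_N)\le\rho(\tau)$. If a rule has worst-case regret $R$, the policy it uses at a uniformly chosen step therefore has expected excess risk at most $R$. This proves $r_N\le R_N^F\le R_N^I$.

Suppose the rule is of kind (T). Against the constant loss vector $(0,1,\dots,1)$, each test costs at least $1/2$ in expectation. The expected number of tests is thus at most $2NR$. Except with probability $1/N$, there are at most $n=\lceil C(NR+\log N)\rceil$ tests. The policy just described can be simulated from that many training pairs, so $r_n\le R+1/N$.

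If $R=O(N^{-1/\beta})$ with $\beta>1$, monotonicity of $r_n$ gives $r_n=O(n^{-1/(\beta-1)})$. Hence $\alpha_T\ge\alpha_0+1$. ∎

## V. FAMILIES ATTAINING THE BOUNDS

In the following families, a large region carries a weak signal that determines the right decision. A small region carries a stronger copy of the same signal. Full feedback reads the copy for free. With only the incurred loss reported, reading it requires a decision known to be bad, as in apple tasting [19].

Fix $\alpha\ge2$ and $\beta\in[\alpha,\psi(\alpha)]$. Let $\mu$ be Lebesgue measure on $[0,1]$. Divide this interval into blocks $\Xi_j$, $j\ge j_0$, with masses $\mu_j$ proportional to $j^{-2}$. For block $j$, put
$$\varepsilon=2^{-j},\qquad b=\varepsilon^{\alpha+1-\beta},\qquad Q=\lceil\varepsilon^{2-\beta}\rceil,$$
$$M=\begin{cases}1,&\alpha\le4,\\ 1/\varepsilon,&\alpha>4,\end{cases}\qquad\lambda=\sqrt{\varepsilon M}.$$
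Then $\varepsilon\le b\le\varepsilon^{\min\{1/2,2/\alpha\}}$. Take $j_0$ so large that $b\le1/4$.

Split the block into sets $G,H,H'$ of relative masses $1-2b,b,b$. Split $G$ into $Q$ equal parts $G_i$ and $H$ into $Q$ equal parts $H_i$. Split each $H_i$ into $M$ equal parts $H_{ik}$.

Choose orthogonal functions $\varphi_{i1},\dots,\varphi_{iM}$ of mean zero, equal to $\pm1$ on $G_i$ and zero elsewhere. Choose $\varphi'_{ik}$ of mean zero, equal to $\pm1$ on $H_{ik}$ and zero elsewhere. For an array $z$ whose rows $z_i\in\mathbb R^M$ satisfy $|z_i|_1\le1$, define
$$s_z=\frac12\sum_{i,k}z_{ik}(\varepsilon\varphi_{ik}+\lambda\varphi'_{ik}),\qquad s_*=1_{H'}-1_H .$$
Let $\mathcal P$ consist of all densities $1+s_z$ and $1\pm s_*$, from all blocks. It satisfies (2.1) with $A=2$.

**Theorem 2.** *For every $K\ge2$, $\alpha\ge2$ and $\beta\in[\alpha,\psi(\alpha)]$, this family has $\alpha_F=\alpha$ and $\alpha_I=\beta$.*

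**Proof.** We will use the bounds
$$\|s_z-s_{z'}\|_1\le\mu_j\max_i\Big(\varepsilon|z_i-z_i'|_2+\frac{b\lambda}{M}|z_i-z_i'|_1\Big),\qquad\frac{b\lambda}M\le\varepsilon. \tag{5.1}$$
Every element of $\mathcal C$ is a constant plus, in each block, a function $s_z+cs_*$ with $|c|\le1$. In this proof $\lesssim$ hides powers of $\log n$ or $\log(1/\eta)$, as appropriate.

*Upper bound on $\alpha_F$.* Estimate $a_d(\tau)$ from $n$ training pairs, using empirical averages of $L(d)\varphi(X)$ for $\varphi=1,s_*,\varphi'_{ik}$. The constant and all the multiples of $s_*$ are estimated with total expected $L^1$ error $O(n^{-1/2})$, since the square roots of the masses of the sets $H$ are summable.

In blocks with $\varepsilon<n^{-1/\alpha}$, estimate $z$ by zero. By (5.1), these blocks contribute $O(n^{-1/\alpha})$.

In any other block, put $y=\varepsilon^{-\alpha}/n\le1$. We have
$$\langle a_d,\varphi'_{ik}\rangle=\lambda z_{ik}\mu(H_{ik})/2,$$
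and $\lambda^2\mu(H_{ik})$ is of order $\mu_j\varepsilon^\alpha$. By Bernstein's inequality, with probability at least $1-1/n$, all the coefficients in all these blocks are estimated with error $\lesssim\sqrt y$. Let $\hat z$ be an admissible array nearest to the estimates in maximum norm. On this event,
$$|\hat z_i-z_i|_\infty\lesssim\sqrt y,\qquad|\hat z_i-z_i|_1\lesssim\min\{1,M\sqrt y\}.$$

If $M=1$, the error in (5.1) is $\lesssim\varepsilon\sqrt y\le n^{-1/\alpha}$. If $\alpha>4$, it is
$$\lesssim\varepsilon y^{1/4}+b\varepsilon\min\{1,\sqrt y/\varepsilon\}\le\varepsilon y^{1/\alpha}+b\varepsilon(\sqrt y/\varepsilon)^{2/\alpha}\le2n^{-1/\alpha}.$$
By (2.2), $\alpha_0\le\alpha$. Theorem 1 gives $\alpha_F\le\alpha$.

*Upper bound on $\alpha_I$.* We construct an $O(\eta)$-net of $\mathcal C$ whose size has logarithm $\lesssim\eta^{2-\beta}$. The constant and the coefficients of $s_*$ contribute only logarithmic factors. The arrays of blocks with $\varepsilon<\eta$ may be ignored. For a block with $\varepsilon\ge\eta$ there are three cases.

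- If $M=1$, quantize all $Q$ coefficients.
- If $\alpha>4$ and $\eta\ge b\varepsilon$, keep the $\lceil(\varepsilon/\eta)^2\rceil$ largest entries of each row. The remainder has Euclidean norm at most $\eta/\varepsilon$, which suffices by (5.1). Specifying the retained entries takes $\lesssim Q(\varepsilon/\eta)^2$ bits, and $\beta-2\ge2$.
- If $\alpha>4$ and $\eta<b\varepsilon$, quantize all $Q/\varepsilon$ coefficients. Here $(\varepsilon/\eta)^{\beta-2}\ge b^{-\alpha/2}\ge1/\varepsilon$.

In each case the number of bits is $\lesssim Q(\varepsilon/\eta)^{\beta-2}\lesssim\eta^{2-\beta}$.

By (2.2), the net yields a finite set $\mathcal U$ of policies, with $\log|\mathcal U|\lesssim\eta^{2-\beta}$, that comes within $O(\eta)$ of every Bayes risk. The Exp4 rule [5] sees only its own loss and has expected average regret $O(\sqrt{K\log(2|\mathcal U|)/N})$ against $\mathcal U$. Taking $\eta=N^{-1/\beta}$ proves $\alpha_I\le\beta$.

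*Lower bound on $\alpha_I$.* Fix a block with $j$ large. Draw the rows $z_i$ independently and uniformly from the $2M$ signed coordinate vectors. Every decision other than 1 has constant loss $1/2$. At each step, independently, choose the density and the loss of decision 1 uniformly from
$$(1+s_z,0),\qquad(1-s_z,1),\qquad(1+s_*,0),\qquad(1-s_*,1).$$
The samples then have distribution $\mu$, whatever $z$ is, and
$$P\{L(1)=0\mid X=x\}=\tfrac12+\tfrac14\big(s_z(x)+s_*(x)\big).$$
Decision 1 has excess loss at least $1/8$ on $H$. A wrong decision on $G$ has excess loss $\varepsilon/8$. By concavity of $\rho$, the expected average excess loss is a lower bound on the worst-case regret.

Let $c>0$ be a small constant. Choose $N$ so that $T=N\mu(G_i)$ is within one of $c\varepsilon^{-2}$. Then $N$ is of order $\varepsilon^{-\beta}/\mu_j$.

Fix $i$ and all rows other than $z_i$. Modify the given rule so that it stops using decision 1 on $H_i$ after $\lceil c/\varepsilon\rceil$ such uses. Whenever the modification takes effect, the original rule has already incurred excess loss $c/(8\varepsilon)$ on $H_i$.

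Let $P_{z_i}$ be the law of the modified rule's data, and let $P_0$ be the law when row $i$ is zero. All the Bernoulli probabilities lie in $[1/8,7/8]$. The chain rule shows that the divergence of $P_0$ from $P_{z_i}$, averaged over $z_i$, is at most
$$C\big(\varepsilon^2T+(\lambda^2/M)\lceil c/\varepsilon\rceil\big)\le C'c. \tag{5.2}$$

Generate the data under $P_0$ and draw $z_i$ independently. With probability at least $0.9$, at least $T/2$ samples fall in $G_i$. By the symmetry $z_i\mapsto-z_i$, with conditional probability at least $1/2$, at least half of the decisions there are wrong for $z_i$.

For small $c$, (5.2) and Pinsker's inequality show that at least $T/4$ decisions on $G_i$ are wrong with probability at least $1/3$ under the true law. The original rule therefore has expected excess loss at least $c'\varepsilon T$ on $G_i\cup H_i$, for a constant $c'>0$.

Summing over $i$ gives $R_N^I\ge c''\varepsilon\mu_j$. Since $\mu_j$ is of order $j^{-2}$, letting $j\to\infty$ proves $\alpha_I\ge\beta$.

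*Lower bound on $\alpha_F$.* Use the same random sequence, with no modification of the rule. Under full feedback, the bound (5.2) becomes
$$C(\varepsilon^2+\varepsilon b)T\le2C\varepsilon bT .$$
Take $T$ within one of $c/(\varepsilon b)$. Then $N$ is of order $\varepsilon^{-\alpha}/\mu_j$, and the same argument gives $R_N^F\ge c''\varepsilon\mu_j$. Hence $\alpha_F\ge\alpha$. ∎

## VI. FINAL REMARKS

Under (2.1), Theorems 1 and 2 determine all possible finite triples $(\alpha_F,\alpha_I,\alpha_T)$. Using the information from active steps lowers the index by at least $\min\{1/2,2/\alpha_F\}$ and by at most one. Both limits are attained.

The change at $\alpha_F=4$ appears in both proofs. In Lemma 3, the costliest deviations are those comparable to the standard deviation when $\alpha\le4$. When $\alpha>4$, they are rare deviations of order one. The two cases in Section V realize these two kinds of signal.

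Knowledge of $N$ is inessential. One may restart on blocks of doubling length and use concavity of $\rho$, completing the last block with zero losses. On the other hand, our rule is obtained through the minimax theorem, and we claim no computational efficiency for it.

Two questions remain open here. We do not know whether the bound $\psi$ holds for families with unbounded likelihood ratios. Nor do we know how much of the improvement over test steps survives when one rule must serve many families, without being told which of them is in force.
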